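\documentclass[pra,11pt,letterpaper]{revtex4}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}{{\noindent{\bf Proof:}}}{$\hfill\Box$\medskip}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\tr}{\text{\rm{tr}}}
\newcommand{\Cov}{\text{\rm{Cov}}}
\newcommand{\Cor}{\text{\rm{Cor}}}

\begin{document}

\title{Almost Perfect Correlation at Any Distance in Gapped Ground States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The exponential clustering theorem bounds the correlation between two regions of a gapped ground state by a decaying exponential of their distance, times a factor that grows with their boundary. No such factor is needed in relativistic field theory or for frustration-free Hamiltonians. We show that in general it cannot be removed. For every distance $d$ and every $\epsilon>0$ we construct a nearest-neighbor chain, with fixed local dimension, interaction bound and gap bound, in whose ground state two regions at distance at least $d$ have maximal correlation at least $1-\epsilon$. Stacking such chains gives gapped ground states on the square lattice from which two arbitrarily distant parties can approximate an ebit, or any prescribed bipartite state, by local operations without communication. For fixed bounds on the interactions and the gap, the largest distance over which a region with boundary $N$ can have constant correlation turns out to be of order $\log N/\log\log N$. Our Hamiltonians are not translation invariant. However, the same phenomenon occurs almost surely, between half-planes at every distance, when a non-interacting Hamiltonian is weakly perturbed by i.i.d.\ couplings with full support.
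\end{abstract}


\maketitle

\section{Introduction}

Let $H$ be a Hamiltonian with bounded nearest-neighbor interactions on a lattice, whose ground state is unique and is separated from the rest of the spectrum by a gap. Alice holds a region $A$, Bob holds a region $B$ at a large distance $d$ from $A$, and nobody has access to the other sites. Which states can they generate by local operations, without communication? In particular, can they obtain a shared random bit, or an ebit?

One expects that they obtain almost nothing. The exponential clustering theorem~\cite{Hastings,HK,NS06}, in the form of~\cite[Theorem~4.1]{NS07}, says that operators $X$ on $A$ and $Y$ on $B$ of norm at most one satisfy
\begin{align}\label{eq:cluster}
|\Cov(X,Y)|=|\langle XY\rangle-\langle X\rangle\langle Y\rangle|\leq C\,|\partial A|\,e^{-d/\xi},
\end{align}
where $|\partial A|$ is the size of the boundary of $A$. This bound is void for large regions, and there are reasons to suspect that the factor $|\partial A|$ is an artifact of the proof. It is absent from Fredenhagen's cluster theorem for relativistic fields~\cite{Fredenhagen}. It is also absent, in every dimension, for frustration-free Hamiltonians~\cite{AAVL,GH}. For intervals of a chain it is a constant, and the resulting size-independent decay is strong enough to imply an area law~\cite{BH}. To our knowledge it has not been decided whether a gap alone gives size-independent decay in higher dimensions.

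The simplest test is a stack of $N$ identical, non-interacting chains. Then Alice and Bob share $\rho_{AB}^{\otimes N}$, and we are facing the problem of local state transformation studied by Beigi~\cite{Beigi}. Extending a classical theorem of Witsenhausen~\cite{Witsenhausen}, he defined a \emph{maximal correlation} $\mu$ that is monotone under local operations and satisfies $\mu(\rho_{AB}^{\otimes N})=\mu(\rho_{AB})$. It bounds the left side of~\eqref{eq:cluster} for every $N$. Thus the factor $|\partial A|$ cannot be shown to be necessary merely by adding up many weak correlations. What matters is whether a gap forces $\mu$ to decay along a single chain.

In this paper we show that it does not (Corollary~\ref{cor:mu}). As a consequence, for every distance and every target state there is a gapped ground state on the square lattice from which Alice and Bob generate the target with any prescribed positive error (Theorem~\ref{thm:lst}). We also find what should replace~\eqref{eq:cluster}: for fixed bounds on the interactions and the gap, the worst-case correlation length is polynomial in $|\partial A|^{1/d}$, once this quantity exceeds a constant (Theorem~\ref{thm:range}). The examples are finely tuned and not translation invariant, but they occur almost surely inside a weakly disordered system whose couplings have full support (Theorem~\ref{thm:random}).

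\section{A chain with large maximal correlation}\label{sec:chain}

We consider finite subsets of $\mathbb Z^2$, a chain being a single row. Each site carries $\mathbb C^4$ with basis $\ket0,\ket a,\ket b,\ket f$, and
$$H=\sum_i u_i+\sum_e h_e,$$
where $u_i$ acts on site $i$ and $h_e$ acts on the two ends of the edge $e$. We say that $H$ has \emph{strength} $J$ if $\|h_e\|\leq J$ for all $e$. It is \emph{$J$-weak} if moreover every $u_i$ is the projection $\pi_i=I-\ket0\bra0_i$. It is \emph{gapped} if its lowest eigenvalue is simple and the next one is larger by at least $1/2$. Throughout the paper we fix an arbitrary $0<J\leq1/10$ and put $\lambda=J/3$.

The maximal correlation $\mu(\rho_{AB})$ of~\cite{Beigi} is the maximum of $|\tr(\rho_{AB}X\otimes Y^\dagger)|$ over operators with $\tr(\rho_AX)=\tr(\rho_BY)=0$ and $\tr(\rho_AXX^\dagger)=\tr(\rho_BYY^\dagger)=1$; see~\cite{GT} for variants. Since it normalizes by the variance, it is sensitive to very rare events.

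Perfect correlation of observables is impossible. Shift $H$ so that its ground state $\Omega$ has zero energy, and let $X,Y$ be hermitian and supported at distance $d\geq2$. For $k<d$ the $k$-fold commutator of $H$ with $X$ commutes with $Y$. Taking the expectation gives
\begin{align}\label{eq:odd}
\text{Re}\,\bra\Omega XH^kY\ket\Omega=0\qquad\text{for odd }k<d.
\end{align}
If $X\Omega=Y\Omega$, the case $k=1$ forces $X\Omega$ to be a multiple of $\Omega$. However, \eqref{eq:odd} does not prevent $X\Omega$ and $Y\Omega$ from differing by a small vector of high energy. Our construction uses this freedom.

Given $n\geq1$ and energies $3\leq E_0<E_1<\dots<E_n=M$, define
\begin{align}\label{eq:c}
c_k=\frac{1}{2E_k\prod_{j\neq k}(E_j^2-E_k^2)},\qquad W=\sum_{k=0}^n|c_k|,\qquad \nu=\frac1W\sum_{k=0}^n c_k.
\end{align}
These weights have vanishing odd moments up to order $2n-1$, as~\eqref{eq:odd} suggests. By partial fractions,
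\begin{align}\label{eq:int}
\sum_k c_k=\frac1{2\pi}\int_{-\infty}^\infty\frac{dt}{\prod_k(E_k^2+t^2)}\in(0,1].
\end{align}
Hence $0<\nu\leq1$ and $1/W\geq\nu$.

The chain below consists of two end pieces $A$ and $B$, which are mirror images of each other, and $2n$ sites between them. So $A$ and $B$ are at distance $2n+1$. We identify their Hilbert spaces and write $\ket{u,v}=\ket u_A\ket{0\cdots0}\ket v_B$.

\begin{theorem}\label{thm:chain}
Let $E_0,\dots,E_n$ be as above and let $0<\delta\leq1$. There are an end piece of at most $n+M$ sites, real unit vectors $\omega,x,y$ on it with $\langle x|\omega\rangle=0$ and $\langle x|y\rangle=\nu$, and a number
\begin{align}\label{eq:eta}
\eta\geq(\delta\nu)^6(\lambda/M)^{C_0(n+M)},
\end{align}
where $C_0$ is an absolute constant, such that the following holds. For every $s\in[0,1]$ there is a reflection symmetric gapped Hamiltonian of strength $J$ on the chain, with a real ground state $\Omega_s$ satisfying
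\begin{align}
\|\Omega_s-\ket{\omega,\omega}\|&\leq s\delta,\label{eq:near}\\
\|X\Omega_s-s\eta\ket{x,y}\|&\leq s\eta\delta,\qquad \|Y\Omega_s-s\eta\ket{y,x}\|\leq s\eta\delta,\label{eq:click}
\end{align}
where $X=\ket x\bra x_A$ and $Y=\ket x\bra x_B$. Its one-site terms have norm at most $2$. If the $E_k$ are integers, it is $J$-weak.
\end{theorem}

Let us first describe the mechanism. The center of the chain occasionally emits two particles, one towards each end. Independently, each end piece has fluctuations in which a head moves inwards and writes a string of excited sites, as in the clock constructions of~\cite{AGIK}. An arriving particle can freeze this string, leaving a state of energy $E_j$. Alice tests for a superposition $x$ of frozen strings, chosen so that the leading amplitudes in which Bob's particle is still on its way cancel. This use of interference is similar in spirit to the superoscillating detectors that Reznik, Retzker and Silman~\cite{RRS} apply to the vacuum of a field.

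\medskip

\begin{proof}
\emph{Step 1: the Hamiltonian.} Put $\ell_j=j+\lfloor E_j\rfloor-1$ and $L=\ell_n$, so that $2\leq\ell_0<\dots<\ell_n$. Going outwards from the center, each half of the chain has $n$ sites called the \emph{wire}, followed by the end piece, whose sites we number $1,\dots,L+1$. A site of $\{2,\dots,L\}$ that is not one of the $\ell_j$ is called \emph{plain}. There are $\lfloor E_j\rfloor-3$ plain sites below $\ell_j$.

A move $uv\leftrightarrow u'v'$ with amplitude $t$ stands for the term $-t(\ket{uv}\bra{u'v'}+\ket{u'v'}\bra{uv})$, where the site closer to the center is written first. The moves are the following.
\begin{center}
\begin{tabular}{l@{\qquad}c@{\qquad}c}
edge & move & amplitude\\ \hline
between the two wires & $00\leftrightarrow aa$ & $\gamma$\\
inside a wire & $a0\leftrightarrow0a$ & $\lambda$\\
between a wire and site $1$ & $ab\leftrightarrow0f$ & $\beta$\\
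$(p-1,p)$, $2\leq p\leq L$ & $0a\leftrightarrow a0$ & $\lambda$\\
$(p-1,p)$, $p=\ell_j$ & $0a\leftrightarrow bf$ & $\lambda_j$\\
$(p-1,p)$, $p=\ell_j$ & $0b\leftrightarrow b0$ & $\lambda$\\
$(p-1,p)$, $p$ plain & $0b\leftrightarrow bf$ & $\lambda$\\
$(L,L+1)$ & $00\leftrightarrow af$ & $\lambda$
\end{tabular}
\end{center}
Every site has the term $\pi_i$. In addition, site $\ell_j$ has $(E_j-\lfloor E_j\rfloor)\ket f\bra f+g_j\ket a\bra a$, and site $L+1$ has $g\ket0\bra0$. We will choose $\beta,\gamma,\lambda_j\in[0,\lambda]$ and $g,g_j\in[0,\lambda^2]$.

The sum of the moves on any edge has norm at most $2\lambda$. Counting the terms with $g_j$ and $g$ as parts of the edges $(\ell_j-1,\ell_j)$ and $(L,L+1)$, we see that $H$ has strength $3\lambda=J$, that $\|u_i\|\leq2$, and that $H$ is $J$-weak if the $E_j$ are integers.

Only three moves act nontrivially on $\ket{00}$, and each has norm at most $\lambda$. On any other edge $(i,i')$ the sum of the moves annihilates $\ket{00}$, so it is at least $-2\lambda(\pi_i+\pi_{i'})$. The additional one-site terms are positive semidefinite. Therefore
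\begin{align}\label{eq:gap}
H\geq(1-4\lambda)\sum_i\pi_i-3\lambda,
\end{align}
and the second eigenvalue of $H$, counted with multiplicity, is at least $1-7\lambda\geq1/2$. The same holds for the Hamiltonian $G$ of one half of the chain, for every $\beta\in[0,\lambda]$.

\medskip
\emph{Step 2: the end piece.} Let $H_{\rm end}$ be the sum of the terms inside one end piece. The configurations that its moves connect to $\ket{\mathbf 0}=\ket{0\cdots0}$ are the following, with $0$ on all unspecified sites.
\begin{itemize}
\item For $1\leq p\leq L$, the configuration $\ket{a_p}$ has $a$ at $p$ and $f$ at $L+1$.
\item For $1\leq p<\ell_j$, the configuration $\ket{b_{j,p}}$ has $b$ at $p$, and has $f$ at $L+1$, at $\ell_j$, and at the plain sites strictly between $p$ and $\ell_j$.
\end{itemize}
They form a comb. Its spine is the path $\mathbf 0,a_L,\dots,a_1$. Its $j$-th tooth is the path $b_{j,\ell_j-1},\dots,b_{j,1}$, attached to $a_{\ell_j}$ with amplitude $\lambda_j$. Let $\mathcal T$ be the span of the comb.

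Let $\ket{e_j}$ be obtained from $\ket{b_{j,1}}$ by changing the $b$ at site $1$ to $f$. No move of $H_{\rm end}$ applies to it, and it has $\lfloor E_j\rfloor$ nonzero sites, one of which is $\ell_j$. Hence $H_{\rm end}\ket{e_j}=E_j\ket{e_j}$, and $\ket{e_j}\perp\mathcal T$.

Let $S$ be the block of $H_{\rm end}$ on the $\ket{a_p}$, with the terms $g_j$ omitted, and let $T_j$ be its block on the $j$-th tooth. These are tridiagonal matrices of size at most $L$, with diagonal entries in $[2,M]$ and off-diagonal entries $-\lambda$. So they are at least $I$. The Neumann series of their inverses have nonnegative terms, and keeping only the shortest path shows that every entry of an inverse is at least $(\lambda/M)^L$. Define
\begin{align*}
v&=\lambda S^{-1}\ket{a_L}, & g&=\lambda^2\bra{a_L}S^{-1}\ket{a_L},\\
v_j&=\lambda_j\langle a_{\ell_j}|v\rangle\,T_j^{-1}\ket{b_{j,\ell_j-1}}, & g_j&=\lambda_j^2\bra{b_{j,\ell_j-1}}T_j^{-1}\ket{b_{j,\ell_j-1}},
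\end{align*}
and $\widetilde\omega=\ket{\mathbf 0}+v+\sum_jv_j$. The components of $H_{\rm end}\widetilde\omega$ on $\ket{\mathbf 0}$, on the $\ket{a_p}$, and on the $j$-th tooth are respectively
\begin{gather*}
g-\lambda\langle a_L|v\rangle,\qquad
Sv-\lambda\ket{a_L}+\sum_j\big(g_j\langle a_{\ell_j}|v\rangle-\lambda_j\langle b_{j,\ell_j-1}|v_j\rangle\big)\ket{a_{\ell_j}},\\
T_jv_j-\lambda_j\langle a_{\ell_j}|v\rangle\ket{b_{j,\ell_j-1}},
\end{gather*}
and they all vanish. We have $1\leq\|\widetilde\omega\|\leq2$, and we put $\omega=\widetilde\omega/\|\widetilde\omega\|$.

Note that $\langle b_{j,1}|\widetilde\omega\rangle=\lambda_j\tau_j$, where $\tau_j\geq\lambda(\lambda/M)^{2L}$ does not depend on $\lambda_0,\dots,\lambda_n$. So we can tune these amplitudes independently. Let $\mathcal W$ be the span of the wire states $\ket1,\dots,\ket n$, where $\ket i$ has a single $a$ at the $i$-th site from the center. The wire Hamiltonian acts on $\mathcal W$ as the tridiagonal matrix $w$ with diagonal entries $1$ and off-diagonal entries $-\lambda$. Put
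$$q(z)=\det(z+w),\qquad P(z)=\prod_{j=0}^n(z+E_j),$$
so that $c_j=1/\big(P(E_j)P'(-E_j)\big)$. Define
$$y_j=\sqrt{|c_j|/W},\qquad x_j=\text{sign}(c_j)\,y_j,\qquad x=\sum_jx_j\ket{e_j},\qquad y=\sum_jy_j\ket{e_j}.$$
These are unit vectors with $\langle x|y\rangle=\nu$ and $x\perp\mathcal T$. Finally choose
$$\lambda_j=\zeta\,q(E_j)P(E_j)\,y_j/\tau_j,\qquad \zeta=\lambda^2(\lambda/M)^{2L}(2M)^{-2n-1}.$$
Since $0<q(E_j)P(E_j)\leq(2M)^{2n+1}$, we have $0<\lambda_j\leq\lambda$. Moreover
\begin{align}\label{eq:alpha}
\alpha_j:=\langle b_{j,1}|\omega\rangle=\theta\,q(E_j)P(E_j)\,y_j,\qquad \theta=\zeta/\|\widetilde\omega\|\geq\zeta/2.
\end{align}

\medskip
\emph{Step 3: the cancellation.} Write $G=G_0-\beta V$, where $-\beta V$ is the move between the wire and site $1$, so $\|V\|=1$. Both $G_0$ and $V$ annihilate $\ket{0\cdots0}\otimes\omega$. By Step~1, both $G_0$ and $G$ are at least $1/2$ on the orthogonal complement of this vector.

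Let $\mathcal F$ be the span of the vectors $\ket{0\cdots0}\otimes\ket{e_j}$. We omit the empty wire from the notation for vectors of $\mathcal F$. The operator $G_0$ preserves $\mathcal W\otimes\mathcal T$ and $\mathcal F$, while $V$ maps each of these spaces into the other. Put $\varphi=\ket1\otimes\omega$ and consider the Dyson series
$$e^{-tG}\varphi=\sum_{k\geq0}\beta^k\phi_k(t),\qquad \|\phi_k(t)\|\leq\frac{t^k}{k!}e^{-t/2}.$$
For even $k$ we have $\phi_k(t)\in\mathcal W\otimes\mathcal T$, and so $X\phi_k(t)=0$. The first two terms are
$$\phi_0(t)=e^{-tw}\ket1\otimes\omega,\qquad \phi_1(t)=\sum_j\alpha_jf_j(t)\ket{e_j},\qquad f_j(t)=\int_0^te^{-E_j(t-t')}\bra ne^{-t'w}\ket1\,dt'.$$
Denote Laplace transforms by a hat. Since $\bra n(z+w)^{-1}\ket1=\lambda^{n-1}/q(z)$,
$$\widehat f_j(z)=\frac{\lambda^{n-1}}{(z+E_j)\,q(z)}.$$
Let $\chi(t)=\langle x|\phi_1(t)\rangle$. By~\eqref{eq:alpha}, $x_j\alpha_j=(\theta/W)\,q(E_j)/P'(-E_j)$. Up to the factor $\theta/W$ these are the residues of $q(-z)/P(z)$, and $\deg q<\deg P$. Therefore
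$$\widehat\chi(z)=\frac{\theta\lambda^{n-1}}{W}\,\frac{q(-z)}{q(z)P(z)}.$$
This function vanishes at every eigenvalue of $w$. Hence $\int_0^\infty\chi(t)e^{-tw}dt=0$, that is,
\begin{align}\label{eq:zero}
\int_0^\infty X\phi_1(t)\otimes\phi_0(t)\,dt=0.
\end{align}
Next we apply Parseval's identity and close the contour in the right half-plane, where $qP$ has no zeros:
$$\int_0^\infty\chi(t)f_k(t)\,dt=\frac{\theta\lambda^{2n-2}}{2\pi i\,W}\int_{-i\infty}^{i\infty}\frac{dz}{q(z)P(z)(E_k-z)}=\frac{\theta\lambda^{2n-2}}{W\,q(E_k)P(E_k)}.$$
Multiplying by $\alpha_k$ and using~\eqref{eq:alpha} we obtain
\begin{align}\label{eq:main}
\int_0^\infty X\phi_1(t)\otimes\phi_1(t)\,dt=\kappa\ket{x,y},\qquad \kappa=\frac{\theta^2\lambda^{2n-2}}{W}.
\end{align}

Now consider the following vector on the whole chain:
$$\Phi=\int_0^\infty e^{-tG}\varphi\otimes e^{-tG}\varphi\,dt,\qquad \|\Phi\|\leq1.$$
The norm of $\int_0^\infty\phi_k\otimes\phi_l\,dt$ is at most $\binom{k+l}{k}$. In particular $\kappa\leq2$, and the terms of $\Phi$ with $k+l\geq3$ have total norm at most $\sum_{i\geq3}(2\beta)^i\leq9\beta^3$. Of the other terms, $X$ annihilates those with even $k$. The remaining two are given by~\eqref{eq:zero} and~\eqref{eq:main}. Thus
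\begin{align}\label{eq:XPhi}
\|X\Phi-\beta^2\kappa\ket{x,y}\|\leq9\beta^3.
\end{align}

\medskip
\emph{Step 4: the ground state.} We have $H=G\otimes I+I\otimes G-\gamma U$, where $\|U\|=1$ and $U\ket{\omega,\omega}=\varphi\otimes\varphi$. The expectation of $H$ in $\ket{\omega,\omega}$ is zero, so $H$ is gapped by Step~1. Since $(G\otimes I+I\otimes G)\Phi=\varphi\otimes\varphi$,
$$H\big(\ket{\omega,\omega}+\gamma\Phi\big)=-\gamma^2U\Phi.$$
All eigenvalues of $H$ but the lowest are at least $1/2$. So the component of $\ket{\omega,\omega}+\gamma\Phi$ orthogonal to the ground state has norm at most $2\gamma^2$. The squared norm of $\ket{\omega,\omega}+\gamma\Phi$ lies in $[1,1+\gamma^2]$, because $\Phi\perp\ket{\omega,\omega}$. Hence the real normalized ground state $\Omega$, with a suitable sign, satisfies
\begin{align}\label{eq:pert}
\|\Omega-\ket{\omega,\omega}-\gamma\Phi\|\leq3\gamma^2.
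\end{align}

Choose $\beta=\lambda\delta\kappa/2$, $\gamma_0=\delta\beta^2\kappa/6$, $\gamma=s\gamma_0$ and $\eta=\gamma_0\beta^2\kappa$. Then $\beta,\gamma\leq\lambda$, and~\eqref{eq:near} follows from $\gamma+3\gamma^2\leq2\gamma\leq s\delta$. By~\eqref{eq:XPhi} and~\eqref{eq:pert},
$$\|X\Omega-s\eta\ket{x,y}\|\leq9\gamma\beta^3+3\gamma^2\leq s\eta\Big(\frac{9\lambda\delta}{2}+\frac\delta2\Big)\leq s\eta\delta.$$
The bound for $Y$ follows by reflection. Finally, $\eta=\lambda^4\delta^5\kappa^6/96$ and $\kappa\geq\nu\zeta^2\lambda^{2n-2}/4$. Since $L+1\leq n+M$, this gives~\eqref{eq:eta}.
\end{proof}

It remains to choose the energies. The two choices below are modeled on the nodes in the classical interpolation proofs of Bernstein's inequality. The second is needed only in Section~\ref{sec:range}.

\begin{lemma}\label{lem:nodes}
Let $n\geq1$ and $E_0=3$.
\begin{enumerate}
\item[{\rm(a)}] If $m\geq4$ and $E_k=m(2k-1)$ for $1\leq k\leq n$, then $\nu\geq1-10/m$.
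\item[{\rm(b)}] If $m\geq1$ and $E_k^2=9+m^2\sin^2\vartheta_k$ for $1\leq k\leq n$, where $\vartheta_k=\frac{(2k-1)\pi}{4n}$, then $\nu\geq\frac12e^{-20n/m}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $c_0>0$, and for $k\geq1$,
\begin{align}\label{eq:ratio}
\frac{|c_k|}{c_0}=\frac{3}{E_k}\prod_{\substack{1\leq j\leq n\\ j\neq k}}\frac{E_j^2-9}{|E_j^2-E_k^2|}.
\end{align}
Let $\Sigma$ be the sum of these ratios over $k\geq1$. Then $W=c_0(1+\Sigma)$ and $\nu\geq1-2\Sigma$.

(a) Differentiating $\cos(\pi z/2)=\prod_{j\geq1}\big(1-z^2/(2j-1)^2\big)$ at $z=2k-1$ gives
$$\prod_{j\geq1,\ j\neq k}\Big|1-\frac{(2k-1)^2}{(2j-1)^2}\Big|=\frac{\pi(2k-1)}{4}.$$
The factors with $j>n$ are less than one, so the product in~\eqref{eq:ratio} is at most $4/(\pi(2k-1))$. Using $\sum_{k\geq1}(2k-1)^{-2}=\pi^2/8$ we get $\Sigma\leq3\pi/(2m)<5/m$.

(b) The numbers $\pm z_k$, where $z_k=m\sin\vartheta_k$, are the zeros of a rescaled Chebyshev polynomial:
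$$\Gamma(z):=\prod_{k=1}^n(1-z^2/z_k^2)=\cos\big(2n\arcsin(z/m)\big).$$
The product in~\eqref{eq:ratio} equals $2/(z_k|\Gamma'(z_k)|)=\cot(\vartheta_k)/n\leq1/(n\vartheta_k)$. Also $E_k\geq z_k\geq2m\vartheta_k/\pi$. Therefore $|c_k|/c_0\leq24n/(\pi m(2k-1)^2)$, so that $\Sigma\leq3\pi n/m$ and $W\leq c_0e^{10n/m}$.

For $z\geq0$ we have $\Gamma(iz)=\cosh(2n\,\text{arcsinh}(z/m))\leq e^{2nz/m}$. Using~\eqref{eq:int} and $c_0=1/(6\prod_kz_k^2)$, and restricting the integral to $|t|\leq4$, we find
$$\frac1{c_0}\sum_kc_k=\frac3\pi\int_{-\infty}^\infty\frac{dt}{(9+t^2)\,\Gamma(i\sqrt{9+t^2})}\geq\frac2\pi\arctan\Big(\frac43\Big)e^{-10n/m}\geq\frac12e^{-10n/m}.$$
Dividing by $W/c_0$ gives the claim.
\end{proof}

\begin{corollary}\label{cor:mu}
For every $d\geq2$ and $0<\epsilon<1$ there are a $J$-weak gapped Hamiltonian on a chain of $O(d/\epsilon)$ sites, and end pieces $A,B$ at distance at least $d$, such that the reduced ground state satisfies
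$$\mu(\rho_{AB})\geq1-\epsilon.$$
This bound is witnessed by the correlation coefficient of two projections.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:chain} to the integer energies of Lemma~\ref{lem:nodes}(a), with
\begin{align}\label{eq:choice}
n=\lceil d/2\rceil,\qquad \delta=\sqrt\epsilon/10,\qquad m=\lceil20/\delta^2\rceil.
\end{align}
Then $M=O(d/\epsilon)$ and $\|x-y\|^2=2-2\nu\leq\delta^2$. So~\eqref{eq:click} gives
\begin{align}\label{eq:xx}
\|X\Omega_s-s\eta\ket{x,x}\|\leq2\delta s\eta,\qquad \|Y\Omega_s-s\eta\ket{x,x}\|\leq2\delta s\eta.
\end{align}
Let $p=\langle X\rangle=\langle Y\rangle$ and $p_{11}=\langle XY\rangle$, and take $s>0$ small enough that $p\leq1/2$. By~\eqref{eq:xx}, $p\geq(1-2\delta)^2s^2\eta^2$ and $p-p_{11}=\|(I-Y)X\Omega_s\|^2\leq4\delta^2s^2\eta^2$. The correlation coefficient of $X$ and $Y$ is therefore
$$\frac{p_{11}-p^2}{p(1-p)}=1-\frac{p-p_{11}}{p(1-p)}\geq1-\frac{8\delta^2}{(1-2\delta)^2}\geq1-\epsilon.$$
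\end{proof}

\section{Local state transformation}\label{sec:lst}

The events of Corollary~\ref{cor:mu} are extremely rare, as they must be by~\eqref{eq:cluster}. But when one party sees its event, the other almost always does too. So among many chains the two parties can select the same one without talking to each other. This selection rule is that of correlated sampling~\cite{Holenstein}. To obtain entanglement we let them avoid learning in which of several chains the event occurred, as in the heralding scheme of~\cite{DLCZ}.

It has long been known that gapped ground states can have \emph{localizable} entanglement at any distance~\cite{VMC}; see~\cite{HarleyKoenig} for a recent version that tolerates noise. There the sites between $A$ and $B$ are measured and the outcomes are communicated. Neither is allowed in the next theorem, which is our main result. We use the fidelity $F(\sigma,\sigma')=\|\sqrt\sigma\sqrt{\sigma'}\|_1^2$.

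\begin{theorem}\label{thm:lst}
Let $d\geq2$, $0<\epsilon<1$, and let $\sigma_{A'B'}$ be a finite dimensional bipartite state. There is a $J$-weak gapped Hamiltonian on a rectangle with $O(d/\epsilon)$ columns and at most
$$\dim A'\cdot(d/\epsilon)^{Cd/\epsilon}$$
rows, where $C$ depends only on $J$, with the following property. There are a block $A$ of leftmost columns and a block $B$ of rightmost columns, at distance at least $d$, and channels $\mathcal E_{A\to A'}$ and $\mathcal E'_{B\to B'}$, such that the reduced ground state satisfies
$$F\big(\mathcal E\otimes\mathcal E'(\rho_{AB}),\,\sigma_{A'B'}\big)\geq1-\epsilon.$$
\end{theorem}

\begin{proof}
Bob can discard a purifying register, so we may assume that the target is a pure state $\psi=\sum_{i=1}^rs_i\ket i\ket i$, with $s_i>0$ and $r\leq\dim A'$. We use the chains of Corollary~\ref{cor:mu}, with the parameters~\eqref{eq:choice}. By~\eqref{eq:eta}, $\eta\geq(d/\epsilon)^{-O(d/\epsilon)}$, where the implied constant depends only on $J$.

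A \emph{band} consists of $r$ rows, the $i$-th of which is the chain with parameter $s_i$. Its ground state is $\Omega=\Omega_{s_1}\otimes\dots\otimes\Omega_{s_r}$. The rectangle consists of $R=\lceil4\eta^{-2}\ln(2/\epsilon)\rceil$ bands, and $h_e=0$ on vertical edges. This Hamiltonian is $J$-weak and gapped, and it has the stated size. The regions $A$ and $B$ are the unions of the left and of the right end pieces.

On Alice's part of a band let $\ket{\bar\imath}$ be the product vector with $x$ in row $i$ and $\omega$ in the other rows. These $r$ vectors are orthonormal. Let $\Pi_A$ be the projection onto their span, define $\Pi_B$ in the same way, and put $\Psi=\sum_is_i\ket{\bar\imath,\bar\imath}$.

By~\eqref{eq:near}, $\langle\omega,\omega|\Omega_{s_j}\rangle\geq1-s_j^2\delta^2/2$. Since $\sum_js_j^2=1$, the vector $\bigotimes_{j\neq i}\Omega_{s_j}$ is within $\delta$ of $\ket{\omega,\omega}^{\otimes(r-1)}$. Together with~\eqref{eq:xx} this gives
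$$\big\|\,\ket{\bar\imath}\bra{\bar\imath}_A\,\Omega-s_i\eta\ket{\bar\imath,\bar\imath}\big\|\leq3\delta s_i\eta.$$
The error vectors for different $i$ are orthogonal, so $\|\Pi_A\Omega-\eta\Psi\|\leq3\delta\eta$. The same holds for $\Pi_B$, and hence $\|(I-\Pi_A)\Pi_B\Omega\|\leq3\delta\eta$.

Say that a party \emph{clicks} if its projection is observed. The event that at least one party clicks is the projection $\Pi=\Pi_A+(I-\Pi_A)\Pi_B$, and
$$\|\Pi\Omega-\eta\Psi\|\leq3\sqrt2\,\delta\eta\leq5\delta\eta.$$
So the probability $p=\|\Pi\Omega\|^2$ is at least $\eta^2/4$, and the angle between $\Pi\Omega$ and $\Psi$ has sine at most $5\delta$. As $\Pi\Psi=\Psi$, we get
$$|\langle\Psi|\Omega\rangle|^2\geq(1-25\delta^2)\,p=(1-\epsilon/4)\,p.$$

Each party now measures its projection in every band, selects the first band in which it clicks, and applies the isometry $\ket{\bar\imath}\mapsto\ket i$ to that band. If it never clicks, it outputs a fixed state. Consider the event that nobody clicks in the first $k-1$ bands and both click in the $k$-th. The bands are independent and $\Pi_A\Pi_B\Psi=\Psi$, so this event contributes at least $(1-p)^{k-1}|\langle\Psi|\Omega\rangle|^2$ to the fidelity with $\psi$. Summing over $k\leq R$, the fidelity is at least
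$$\big(1-(1-p)^R\big)(1-\epsilon/4)\geq(1-\epsilon/2)(1-\epsilon/4)\geq1-\epsilon.$$
\end{proof}

Taking the target to be an ebit, measuring it, and letting $\epsilon\to0$, we obtain the following.

\begin{corollary}\label{cor:nodecay}
Fix $d\geq2$, and consider all $J$-weak gapped Hamiltonians on rectangles and all pairs of regions at distance at least $d$. The supremum of $|\Cov(X,Y)|$ over observables of norm at most one is $1$, and the supremum of the CHSH expression is $2\sqrt2$.
\end{corollary}

Thus~\eqref{eq:cluster} becomes false if the factor $|\partial A|$ is dropped, even if the exponential is replaced with an arbitrarily slowly decaying function. In the vacuum of a massive relativistic theory, by contrast, Bell violations decay exponentially with the distance whatever the size of the regions~\cite{SW}.

\section{The range of correlations}\label{sec:range}

We now ask how large the regions must be. Let $|\partial A|$ be the number of edges of the system with exactly one end in $A$. Define $\Cor(d,N)$ to be the supremum of $|\Cov(X,Y)|$ over all gapped Hamiltonians of strength $J$, all regions $A,B$ at distance at least $d$ with $|\partial A|\leq N$, and all $X$ on $A$ and $Y$ on $B$ of norm at most one.

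\begin{theorem}\label{thm:range}
There are constants $c,K_0>0$, depending only on $J$, such that for all integers $d\geq2$ and $N\geq1$, with $K=N^{1/d}$, the following hold.
\begin{enumerate}
\item[{\rm(a)}] $\Cor(d,N)\leq3\exp(-cd/K)$.
\item[{\rm(b)}] If $K\geq K_0$, then $\Cor(d,N)\geq c\exp(-d/K^c)$.
\end{enumerate}
\end{theorem}

Part (a) follows from the usual proof of the clustering theorem~\cite{Hastings,HK,NS06} if one keeps the factorial in the Lieb-Robinson bound. We include the argument for completeness. The new point is (b), which shows that the dependence on $N^{1/d}$ is real.

\medskip

\begin{proof}
(a) Shift $H$ so that $H\Omega=0$, and write $O(t)=e^{iHt}Oe^{-iHt}$. Let $D(Z,t)$ be the supremum of $\|[O(t),Y]\|$ over $O$ supported on $Z$ with $\|O\|\leq1$. By~\cite[Eq.~(22)]{NS07}, for $t\geq0$,
$$D(Z,t)\leq D(Z,0)+2J\sum_{e}\int_0^{t}D(e,t')\,dt',$$
where $e$ runs over the edges with exactly one end in $Z$. Negative times are covered by replacing $H$ with $-H$. We iterate this inequality $d$ times, starting from $Z=A$. There are at most $N$ choices for the first edge and at most $6$ for each later one. For $k<d$ the $k$-th edge is disjoint from $B$, so its term $D(e,0)$ vanishes. Bounding the last integrand by $2$ we get
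$$\|[X(t),Y]\|\leq2N\frac{(12J|t|)^d}{d!}\leq2\Big(\frac{|t|}{eT}\Big)^d,\qquad T:=\frac{d}{12e^2JK}.$$

Let $Q=I-\ket\Omega\bra\Omega$. Then $\Cov(X,Y)=\langle XQY\rangle=\langle YQX\rangle$ and
$$\langle[X(t),Y]\rangle=\langle Xe^{-iHt}QY\rangle-\langle Ye^{iHt}QX\rangle.$$
For $E\geq1/2$, the number $\frac1\pi\int_{-\infty}^\infty\frac{\sin Et}{t}e^{-t^2/(4T)}dt=\text{erf}(E\sqrt T)$ is within $e^{-T/4}$ of $1$. Only the odd part of $\langle[X(t),Y]\rangle$ contributes to the next integral, so
$$\Big|\Cov(X,Y)-\frac i{2\pi}\int_{-\infty}^\infty\langle[X(t),Y]\rangle\,e^{-t^2/(4T)}\,\frac{dt}t\Big|\leq e^{-T/4}.$$
The range $|t|\leq T$ contributes at most $e^{-d}$ to the integral term. Bounding the commutator by $2$, the range $|t|>T$ contributes at most $4e^{-T/4}/(\pi T)$. For $T\geq2$ we conclude that
$$|\Cov(X,Y)|\leq e^{-d}+2e^{-T/4}.$$
For $T<2$ this holds trivially, since $|\Cov(X,Y)|\leq1$. As $K\geq1$, part (a) follows.

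(b) Let $n=\lceil d/2\rceil$ and $1\leq m\leq n$. Apply Theorem~\ref{thm:chain} to the energies of Lemma~\ref{lem:nodes}(b), with $\delta=\nu/4$. Here $M\leq m+3\leq4m$, $n+M\leq5d$ and $\nu\geq e^{-21d}$. So~\eqref{eq:eta} gives $\eta\geq(2m)^{-C_1d}$, where $C_1$ depends only on $J$. Choose
$$m=\min\Big\{n,\ \tfrac12K^{1/(2C_1)}\Big\},$$
which is at least $1$ if $K_0$ is large. Then $\eta\geq N^{-1/2}$, and we can pick $s$ with $s\eta=1/(2\sqrt N)$. By~\eqref{eq:click}, the numbers $p=\langle X\rangle=\langle Y\rangle$ and $p_{11}=\langle XY\rangle$ satisfy
$$p\leq\frac{(1+\delta)^2}{4N}\leq\frac1{2N},\qquad p_{11}\geq\frac{(\nu-\delta)^2}{4N}\geq\frac{\nu^2}{8N}.$$
If $K_0$ is large then $N\geq4/\nu^2$, and hence $p_{11}-p^2\geq\nu^2/(16N)$.

Stack $N$ copies of this chain, so that $|\partial A|=N$. The covariance of the projections $(I-X)^{\otimes N}$ and $(I-Y)^{\otimes N}$ is
$$(1-2p+p_{11})^N-(1-p)^{2N}\geq N(p_{11}-p^2)(1-p)^{2N}\geq\frac{\nu^2}{64}\geq2^{-8}e^{-40n/m}.$$
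Finally $40n/m\leq40+dK^{-1/(4C_1)}$ if $K_0$ is large. This proves (b).
\end{proof}

\begin{corollary}\label{cor:range}
For every fixed $0<\epsilon<1$, the largest $d$ with $\Cor(d,N)\geq\epsilon$ is
$$\Theta\Big(\frac{\log N}{\log\log N}\Big)$$
as $N\to\infty$. The implied constants depend only on $J$ and $\epsilon$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:range}(a), $\Cor(d,N)\geq\epsilon$ implies $N\geq(cd/\ln(3/\epsilon))^d$. Conversely, apply Theorem~\ref{thm:lst} to an ebit with a sufficiently small fixed error. It gives covariance at least $\epsilon$ with $d^{O(d)}$ rows, and $|\partial A|$ is the number of rows.
\end{proof}

In particular, for an ebit and a small fixed error, the number $d^{O(d)}$ of rows in Theorem~\ref{thm:lst} is optimal up to the constant in the exponent.

\section{Random Hamiltonians}\label{sec:random}

So far the Hamiltonian has depended on the distance and on the target. We now show that a single typical Hamiltonian on the infinite lattice works for all of them. Consider
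\begin{align}\label{eq:random}
H=\sum_{i\in\mathbb Z^2}\pi_i+\sum_eh_e,
\end{align}
where the $h_e$ are independent and identically distributed, and the support of their law is the set of all hermitian $16\times16$ matrices of norm at most $J$. As usual, a state $\langle\cdot\rangle$ of the infinite system is a \emph{ground state} if $\langle O^\dagger[H,O]\rangle\geq0$ for all local $O$. If $J$ is below an absolute constant, every realization of~\eqref{eq:random} has a unique ground state and a spectral gap above it, by theorems of Yarotsky~\cite{Y04,Y05}. We do not need this fact in the proof.

\begin{theorem}\label{thm:random}
With probability one, every ground state of~\eqref{eq:random} has the following property. For every $d\geq2$, every $\epsilon>0$ and every finite dimensional state $\sigma_{A'B'}$, there are finite regions $A\subset\{i:i_1\leq0\}$ and $B\subset\{i:i_1\geq d\}$ whose reduced state can be transformed by local channels to a state with fidelity at least $1-\epsilon$ with $\sigma_{A'B'}$.
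\end{theorem}

\begin{proof}
By continuity of the fidelity it suffices to treat countably many triples $(d,\epsilon,\sigma)$, and hence a single one with $\epsilon<1$. Let $H_\Lambda$ be the Hamiltonian on a rectangle $\Lambda$ given by Theorem~\ref{thm:lst} with error $\epsilon/2$. Denote its ground state by $\Omega$, its ground energy by $E$ and its edge terms by $h_e^0$. Put $h_e^0=0$ on the edges that leave $\Lambda$. Place $\Lambda$ so that its regions $A$ and $B$ lie in the two half-planes.

Fix $\delta>0$, and take infinitely many vertical translates of $\Lambda$ such that no edge meets two of them. For each translate consider the event that $\sum_e\|h_e-h_e^0\|\leq\delta$, the sum being over the edges that meet it. These events are independent and have the same positive probability. So almost surely one of them occurs, and we call that translate $\Lambda$.

Let $H'$ be the sum of the terms of $H$ that meet $\Lambda$, so $\|H'-H_\Lambda\|\leq\delta$. Let $O_k=\ket\Omega\bra k$, where $\ket k$ runs over an orthonormal basis for $\Lambda$. Then $\sum_kO_k^\dagger O_k=I$ and $\sum_kO_k^\dagger H_\Lambda O_k=EI$. In any ground state of $H$ we therefore have
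$$0\leq\sum_k\langle O_k^\dagger[H',O_k]\rangle=\sum_k\langle O_k^\dagger H'O_k\rangle-\langle H'\rangle\leq E-\langle H_\Lambda\rangle+2\delta.$$
Since $H_\Lambda$ is gapped, the reduced state $\rho_\Lambda$ satisfies $\bra\Omega\rho_\Lambda\ket\Omega\geq1-4\delta$. If $\delta$ is small enough, the channels of Theorem~\ref{thm:lst} applied to $\rho_\Lambda$ give fidelity at least $1-\epsilon$.
\end{proof}

\section{Concluding remarks}

A gap makes correlations between distant regions of a chain small, and we have seen that it can do so by making them rare without making them noisy. Maximal correlation distinguishes these two possibilities, and a second dimension supplies enough copies to turn rare events into typical ones. Consequently, size-independent clustering in two dimensions is not implied by a gap, even for arbitrarily weak perturbations of a non-interacting system.

Our argument needs couplings that vary from site to site. We do not know whether a fixed \emph{translation invariant} Hamiltonian on $\mathbb Z^2$ with a unique gapped ground state can have constant correlation between half-planes at every distance. For stacks of identical chains this would be excluded if maximal correlation decays in translation invariant gapped chains, which we also leave open. It would be interesting as well to find the exact exponent of $K$ in Theorem~\ref{thm:range}.

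\begin{thebibliography}{99}

\bibitem{Hastings} M. B. Hastings, \emph{Lieb-Schultz-Mattis in higher dimensions}, Phys. Rev. B \textbf{69}, 104431 (2004).

\bibitem{HK} M. B. Hastings and T. Koma, \emph{Spectral gap and exponential decay of correlations}, Commun. Math. Phys. \textbf{265}, 781 (2006).

\bibitem{NS06} B. Nachtergaele and R. Sims, \emph{Lieb-Robinson bounds and the exponential clustering theorem}, Commun. Math. Phys. \textbf{265}, 119 (2006).

\bibitem{NS07} B. Nachtergaele and R. Sims, \emph{Locality estimates for quantum spin systems}, arXiv:0712.3318.

\bibitem{Fredenhagen} K. Fredenhagen, \emph{A remark on the cluster theorem}, Commun. Math. Phys. \textbf{97}, 461 (1985).

\bibitem{AAVL} D. Aharonov, I. Arad, U. Vazirani and Z. Landau, \emph{The detectability lemma and its applications to quantum Hamiltonian complexity}, New J. Phys. \textbf{13}, 113043 (2011).

\bibitem{GH} D. Gosset and Y. Huang, \emph{Correlation length versus gap in frustration-free systems}, Phys. Rev. Lett. \textbf{116}, 097202 (2016).

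\bibitem{BH} F. G. S. L. Brand\~ao and M. Horodecki, \emph{Exponential decay of correlations implies area law}, Commun. Math. Phys. \textbf{333}, 761 (2015).

\bibitem{Beigi} S. Beigi, \emph{A new quantum data processing inequality}, J. Math. Phys. \textbf{54}, 082202 (2013); arXiv:1210.1689.

\bibitem{Witsenhausen} H. S. Witsenhausen, \emph{On sequences of pairs of dependent random variables}, SIAM J. Appl. Math. \textbf{28}, 100 (1975).

\bibitem{GT} I. George and M. Tomamichel, \emph{A unified approach to quantum contraction and correlation coefficients}, arXiv:2505.15281.

\bibitem{AGIK} D. Aharonov, D. Gottesman, S. Irani and J. Kempe, \emph{The power of quantum systems on a line}, Commun. Math. Phys. \textbf{287}, 41 (2009).

\bibitem{RRS} B. Reznik, A. Retzker and J. Silman, \emph{Violating Bell's inequalities in vacuum}, Phys. Rev. A \textbf{71}, 042104 (2005).

\bibitem{Holenstein} T. Holenstein, \emph{Parallel repetition: simplification and the no-signaling case}, Theory of Computing \textbf{5}, 141 (2009).

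\bibitem{DLCZ} L.-M. Duan, M. D. Lukin, J. I. Cirac and P. Zoller, \emph{Long-distance quantum communication with atomic ensembles and linear optics}, Nature \textbf{414}, 413 (2001).

\bibitem{VMC} F. Verstraete, M. A. Mart\'in-Delgado and J. I. Cirac, \emph{Diverging entanglement length in gapped quantum spin systems}, Phys. Rev. Lett. \textbf{92}, 087201 (2004).

\bibitem{HarleyKoenig} D. Harley and R. Koenig, \emph{Fault-tolerant one-shot entanglement generation with constant-sized quantum devices in the plane}, arXiv:2604.05870.

\bibitem{SW} S. J. Summers and R. Werner, \emph{Bell's inequalities and quantum field theory. I. General setting}, J. Math. Phys. \textbf{28}, 2440 (1987).

\bibitem{Y04} D. A. Yarotsky, \emph{Perturbations of ground states in weakly interacting quantum spin systems}, J. Math. Phys. \textbf{45}, 2134 (2004).

\bibitem{Y05} D. A. Yarotsky, \emph{Uniqueness of the ground state in weak perturbations of non-interacting gapped quantum lattice systems}, J. Stat. Phys. \textbf{118}, 119 (2005).

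\end{thebibliography}

\end{document}
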